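# The Rate-Distortion Function of Model Merging with Separately Encoded Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

Adapters are trained and stored independently, and a merging algorithm knows only what was stored. Pathak and Garg (2026) bound the distortion of merging when one encoder sees every task and the decoder receives every task subspace for free. This paper removes both allowances and determines the resulting rate-distortion function. For $T$ random rank-$r$ tasks of radius $B$ in dimension $d$, with $R$ bits stored per task, the least worst-task distortion is

$$B^2\min\left\{\frac{Tr}{Tr+d\,(1-2^{-2R/d})},\ \ 2^{-2R/(Tr^2)}\right\}.$$

The formula holds at all rates, up to factors $1+o(1)$ in rate and distortion, as $T$, $r/\ln T$ and $d/(Tr)$ grow. Quantized Task Arithmetic attains the first term. Solving a quantized linear system attains the second.

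The value of curvature information therefore has a sharp threshold. Even when the merger is given the exact task vectors, no method improves on Task Arithmetic to leading order until each task supplies $\frac12Tr^2\log_2(d/(Tr))$ further bits. Beyond that point the task vectors can be discarded without changing the optimal exponent.

## 1 Introduction

**An adapter is written before its merging partners are known.** Task Arithmetic (Ilharco et al., 2023) merges fine-tunes by adding their task vectors and rescaling. Fisher merging (Matena and Raffel, 2022) and RegMean (Jin et al., 2023) also ask each fine-tune for a summary of its curvature. In every case, the owner of a task decides what to store without seeing the other tasks.

**The rate-distortion question.** Pathak and Garg (2026) asked which merging algorithm is best at a given storage budget. Their model has a single encoder for all $T$ tasks, and gives the decoder the task Hessians at no charge. For random task subspaces with $Tr\le d$ and fixed $T$, they report distortion of order $B^2 2^{-2R/r}$ at $R$ bits per task. They conclude that the error of current methods is an algorithmic shortfall.

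The Hessians, however, are exactly what a merger needs in order to cancel interference between tasks. This paper keeps their distortion measure and their random task distribution, in its projector case. Each task now has its own encoder, and every bit about its subspace is counted. Two models are treated together:

- In the *compressed model*, the merger receives $R$ bits per task.
- In the *open-weight model*, it receives the exact task vectors as well.

**Contributions.**

1. **A lower bound for every merging code (Theorem 3).** The bound is nonasymptotic, has explicit constants, and covers all rates. It shows that a task cannot certify that it is insensitive to many directions, and that a few such directions cannot serve the other tasks.

2. **Two matching codes (Theorem 5).** The first stores only the task vector. The second stores the task's equations restricted to about $Tr$ coordinates.

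3. **The rate-distortion function (Theorem 6).** Let $Q=d(1-2^{-2R/d})$ in the compressed model and $Q=d$ in the open-weight model. The optimal distortion is asymptotically
$$B^2\min\{Tr/(Tr+Q),\ 2^{-2R/(Tr^2)}\}.$$
Up to universal constants in rate and distortion, this holds whenever $T\ge2$, $r\ge\max\{3,\ln T\}$ and $d\ge2Tr$.

4. **A sharp threshold and the cost of mergeability (Corollary 7).** Task Arithmetic is asymptotically optimal below an explicit critical rate, and suboptimal by an unbounded factor above it. In high dimension, relative distortion $\varepsilon\le1/2$ costs
$$(1+o(1))\,\frac{Tr}{2\ln 2}\,\min\Big\{\frac1\varepsilon-1,\ r\ln\frac1\varepsilon\Big\}$$
bits per adapter in the compressed model. Total storage is thus quadratic in the number of tasks.

**Rationale for practice.** Linear independence of the task subspaces guarantees that a perfect merge exists. It does not guarantee that the stored adapters determine one. Below the critical rate, the error of Task Arithmetic is an information limit in this model. At high accuracy, the storage cost exceeds the $\frac r2\log_2(1/\varepsilon)$ bits per task of Pathak and Garg by the factor $Tr$.

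**A worked example.** Evaluate the asymptotic formulas at $T=32$, $r=256$ and $d=2^{23}$. Relative distortion $0.1$ takes about 425 bits per task with free subspaces, and about 53,000 in the compressed model. Exact Task Arithmetic reaches about $10^{-3}$. Improving on it substantially takes about $10^7$ bits per task. Storing a basis of a task subspace would take $2\times10^9$ numbers.

**Scope and limitations.** Losses are quadratic, and task subspaces are independent and uniformly random. For a fixed small $T$, the exact constant is obtained only on the range of rates in Theorem 6(c).

**Paper organization.** §2 reviews earlier work and §3 defines the problem. §4 proves the lower bound. §5 gives the codes and derives the rate-distortion function. §6 discusses what remains open.

## 2 Related Work

**Merging methods and their analyses.** Besides the methods above, there are methods that sparsify task vectors (Yadav et al., 2023) or quantize them (Kim et al., 2025). Hitit et al. (2025) found Task Arithmetic to be the only reliably helpful method in a large empirical comparison. The formulation used here is due to Pathak and Garg (2026). Cao et al. (2026) also invoke rate-distortion theory, to relate merging failure to incompatible representations. The obstruction studied below is present even when the tasks are perfectly compatible.

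**Source coding ancestry.** With one encoder, hiding the distortion metric from the decoder often costs little (Martinian et al., 2008; Harbuzova et al., 2026). With separate encoders, distortion of order $1/R$ is familiar from the CEO problem (Oohama, 1998) and from distributed mean estimation (Braverman et al., 2016; Suresh et al., 2017). The first branch of the formula has the same origin. Bounding the conditional mean of a Gaussian vector given a short message, and adding the bounds over encoders, is a standard device (see Barnes et al., 2020). The additional work here is to show that this bound still governs the problem when messages are long enough to describe curvature, and to find exactly where it stops doing so.

**Communication complexity of linear systems.** Vempala et al. (2020) and Ghadiri et al. (2024) give worst-case bounds for distributed linear systems and regression. Alistarh and Korhonen (2021) treat sums of quadratics with known Hessians. Song et al. (2022) obtain dimension-independent bounds for interactive overparameterized training.

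The closest precedent for the second branch is Dagan, Kur and Shamir (2019). They prove that $\Omega(d^2)$ one-way bits are needed to find an approximate null vector of $d-1$ random equations split between two players. The present bounds allow many players and any amount of overparameterization, and they identify the leading constant across the range of accuracies.

## 3 Problem Setup and Preliminaries

**Tasks and distortion.** Under the distribution $P^\star$, the tasks $(V_t,\tau_t)$, $t\le T$, are independent. The subspace $V_t\subseteq\mathbb R^d$ is uniform of dimension $r$, and $\tau_t$ is uniform on its sphere of radius $B$. With $P_t$ the orthogonal projector onto $V_t$, a merged model $w\in\mathbb R^d$ has distortions

$$D_t(w)=\|P_t(w-\tau_t)\|^2 .$$

Distortion scales as $B^2$, so from now on $B=1$. The output $w=0$ has distortion 1 on every task.

**Rate-$R$ merging codes.** All parties share a seed $S$ that is independent of the tasks. Encoder $t$ computes from $(V_t,\tau_t,S)$ a message $M_t$ with at most $2^R$ possible values. In the compressed model, $w$ is a function of $(S,M_1,\dots,M_T)$. In the open-weight model, it may also depend on $\tau_1,\dots,\tau_T$. The maps are measurable and otherwise unrestricted. In either model, put

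$$\mathcal D(R)=\inf_{\text{codes}}\ \mathbb E\max_{t\le T}D_t(w).$$

**Problem 1.** Determine $\mathcal D(R)$ in both models.

**Key derived quantities.** Write $L=R\ln2$ and $\Lambda=(1+\sqrt{2\ln T/r})^2$. Define

$$Q(R)=\begin{cases}d(1-2^{-2R/d})&\text{in the compressed model,}\\ d&\text{in the open-weight model,}\end{cases}$$

$$F_1(R)=\frac{Tr}{Tr+Q(R)},\qquad F_2(R)=2^{-2R/(Tr^2)},\qquad F=\min\{F_1,F_2\}.$$

For matrices, $\|\cdot\|$ is the operator norm and $A^+$ is the pseudoinverse. The following facts are known.

**Lemma 1 (Gaussian facts).**

*(a) (Gaussian rate-distortion converse; Cover and Thomas, 2006, Ch. 10.) If $x\sim N(0,I_m)$ and the random variable $M$ takes at most $2^R$ values, then*
$$\mathbb E\big\|\mathbb E[x\mid M]\big\|^2\le m(1-2^{-2R/m})\le 2L .$$
*The middle expression is nondecreasing in $m$.*

*(b) (Halko et al., 2011, Props. 10.2 and 10.4.) If $A$ is an $n\times k$ standard Gaussian matrix with $2\le k\le n-4$, then for $u\ge1$,*
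$$\mathbb E\operatorname{tr}(A^\top A)^{-1}=\frac{k}{n-k-1},\qquad \mathbb P\Big(\|A^+\|\ge \frac{ue\sqrt n}{n-k}\Big)\le u^{-(n-k)} .$$
*Integrating the tail gives $\mathbb E\|A^+\|^2\le 15n/(n-k)^2$.*

## 4 Lower Bound

After reading one task's message, the decoder has a posterior mean for that task's curvature. It can serve the other tasks cheaply along directions in which this matrix is small. §4.1 bounds the supply of such flat directions. §4.2 builds a test vector that vanishes on the flattest ones and still correlates with every good merge.

### 4.1 A short message certifies few flat directions

**Lemma 2.** *Let $Y$ be a $p\times d$ standard Gaussian matrix, and let $\mathcal A$ be an event of probability $e^{-\ell}>0$ determined by $Y$. Then $\Sigma=p^{-1}\mathbb E[Y^\top Y\mid\mathcal A]$ is positive definite. Its eigenvalues $\sigma_1\le\dots\le\sigma_d$ satisfy, for $0\le k<d$ and $0<\eta\le1$,*

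$$\sum_{i>k}\big(\sigma_i^{-1}-1-\eta\big)_+\le\frac{6(k+1)}{\eta}\Big(e^{2\ell/(p(k+1))}-1\Big).$$

*Proof.* The conditional law of $Y$ has a density, so $\Sigma\succ0$. Its relative entropy with respect to the Gaussian law is $\ell$. Put $\phi(s)=s-1-\ln s$. A real random variable with second moment $s$ has relative entropy at least $\phi(s)/2$ with respect to $N(0,1)$.

Write $Y$ in an eigenbasis of $\Sigma$. Relative entropy with respect to a product measure is superadditive over coordinates, and $\phi$ is convex. Hence
$$\sum_i\phi(\sigma_i)\le\Phi:=2\ell/p .$$

Consider $i>k$ with $z:=\sigma_i^{-1}-1>\eta$. Then $1-\sigma_i\ge\eta/2$. Since $e^{-u}-1+u\ge u^2/3$ on $[0,1]$,
$$e^{\phi(\sigma_i)}-1=\frac{e^{\sigma_i-1}-\sigma_i}{\sigma_i}\ge\frac{z(1-\sigma_i)}3\ge\frac{\eta z}6 .$$
The function $\phi$ decreases on $(0,1]$, so $\phi(\sigma_i)\le\Phi/(k+1)$. By convexity of the exponential,
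$$e^{\phi(\sigma_i)}-1\le\frac{\phi(\sigma_i)}{\Phi}\,(k+1)\big(e^{\Phi/(k+1)}-1\big).$$
Sum over these $i$. □

### 4.2 Main lower bound

**Theorem 3 (Lower bound).** *Let $T\ge2$ and $3\le r\le d$. Put $N=T-1$, $p=r-1$ and $n=Np$. Let $0<\eta\le1$, and let $k<d$ be an integer with $k=0$ or $2\le k\le n-4$. Define*

$$\beta=\frac{k}{n-k-1},\qquad \Gamma=2^{2R/(p(k+1))}-1,\qquad \lambda=\Big(1-\frac{k}{Nd}\Big)\sqrt{1-\frac1d}.$$

*In either model, the average distortion $\varepsilon=T^{-1}\sum_t\mathbb E D_t(w)$ of every rate-$R$ code satisfies*

$$\frac{\lambda}{\sqrt\varepsilon}\le(1+\eta)\Big(1+\sqrt{\frac\beta N}\Big)\sqrt{1+\frac{Q(R)}{n}}+\sqrt\beta+9(1+\beta)\sqrt{\frac\Gamma\eta}. \tag{1}$$

*The same inequality therefore holds with $\mathcal D(R)$ in place of $\varepsilon$.*

*Proof.* Assume $\varepsilon<\infty$ and write $Q=Q(R)$.

*Step 1 (symmetrize and pass to Gaussians).* Add to the seed a uniformly random assignment of tasks to encoders. This preserves $\varepsilon$. Afterwards there is a number $b$ such that, for every $t$,
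$$\mathbb ED_t(w)=\varepsilon,\qquad\mathbb E\langle\tau_t,w\rangle=1-b.$$

Generate task $t$ from independent standard Gaussians $a_t\in\mathbb R^d$ and $Y_t\in\mathbb R^{p\times d}$. Take $\tau_t=a_t/\|a_t\|$, and let $V_t$ be the span of $a_t$ and the rows of $Y_t$. By rotation invariance this gives $P^\star$. The length $\|a_t\|$ is independent of the tasks.

Given $(a_t,V_t)$, the vector $Y_t\tau_t$ is standard Gaussian. It is independent of $Y_t(I-\tau_t\tau_t^\top)$, which is a Gaussian matrix on $\tau_t^\perp$ conditioned on its row space. Thus

$$\mathbb E[Y_t^\top Y_t\mid a_t,V_t]=p\,\tau_t\tau_t^\top+(d-1)(P_t-\tau_t\tau_t^\top)\preceq dP_t . \tag{2}$$

*Step 2 (the last task limits the fluctuations of $w$).* Put
$$Z=(S,a_T,M_T),\qquad \Sigma=p^{-1}\mathbb E[Y_T^\top Y_T\mid Z].$$
Let $e^{-\ell}$ be the probability of the observed message $M_T$ given $(S,a_T)$. Then $\mathbb Ee^\ell\le2^R$. Apply Lemma 2 given $(S,a_T)$, and then Jensen's inequality, which applies because $2/(p(k+1))\le1$. This gives

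$$\mathbb E\sum_{i>k}(\sigma_i^{-1}-1-\eta)_+\le 6(k+1)\Gamma/\eta. \tag{3}$$

Given $Z$, the output $w$ is independent of $P_T$. By (2), $\mathbb E[P_T\mid Z]\succeq(p/d)\Sigma\succ0$, so $w$ has a finite conditional second moment. Define
$$\mu=\mathbb E[w\mid Z],\qquad \nu=\frac pd\,\mathbb E\,(w-\mu)^\top\Sigma(w-\mu).$$
Since $\|P_T(\mu-\tau_T)\|\ge|\langle\tau_T,\mu\rangle-1|$,

$$\varepsilon=\mathbb E\|P_T(\mu-\tau_T)\|^2+\mathbb E\|P_T(w-\mu)\|^2\ge b^2+\nu. \tag{4}$$

*Step 3 (a test vector from the other tasks).* From here on, sums over $t$ run over $t\le N$. Use an eigenbasis of $\Sigma$, in increasing order of eigenvalue, as the coordinate system. The basis depends only on $Z$. In these coordinates $(a_t,Y_t)_{t\le N}$ are therefore standard Gaussian and independent of $Z$.

Separate the first $k$ coordinates by writing $a_t=(h_t,a_t')$ and $Y_t=(A_t,Y_t')$. Let $\mathcal H=(h_t,A_t)_{t\le N}$. Stack the $A_t$ into an $n\times k$ matrix $A$, and put

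$$h=\sum_th_t,\qquad v_t=-A_t(A^\top A)^{-1}h,\qquad g=\sum_t\big(a_t+Y_t^\top v_t\big).$$

For $k=0$, take $v_t=0$. Lemma 1(b) gives $\mathbb E\sum_t\|v_t\|^2=N\beta$.

The first $k$ coordinates of $g$ vanish, because $\sum_tA_t^\top v_t=-h$. Given $(Z,\mathcal H)$, every other coordinate is centered Gaussian with variance $N+\sum_t\|v_t\|^2$. Hence

$$\mathbb E[g\mid Z]=0,\qquad \mathbb E[g_i^2\mid Z]=N(1+\beta)\quad(i>k). \tag{5}$$

*Step 4 (a good merge correlates with $g$).* Let $s=\mathbb E\|a_t\|$, so that $\sqrt{d-1}\le s\le\sqrt d$. Then

$$\mathbb E\langle g,w\rangle=Ns(1-b)+\mathbb E\sum_t\langle v_t,Y_t(w-\tau_t)\rangle+\mathbb E\sum_t\langle v_t,Y_t\tau_t\rangle .$$

The output depends on $Y_t$ only through $V_t$, so (2) gives $\mathbb E\|Y_t(w-\tau_t)\|^2\le d\varepsilon$. By Cauchy–Schwarz, the middle term is at least $-N\sqrt{\beta d\varepsilon}$.

In the last term, averaging over $Y_t'$ replaces $Y_t\tau_t$ by $A_th_t/\|a_t\|$. Since $\mathbb E[h_th^\top/\|a_t\|]=(s/d)I_k$, that term equals
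$$-\frac sd\,\mathbb E\sum_t\operatorname{tr}\big((A^\top A)^{-1}A_t^\top A_t\big)=-\frac{sk}d .$$
Therefore

$$\mathbb E\langle g,w\rangle\ge N\sqrt d\,\big(\lambda-|b|-\sqrt{\beta\varepsilon}\big). \tag{6}$$

*Step 5 (the decoder knows little about $g$).* Let $O_t=M_t$ in the compressed model and $O_t=(M_t,a_t)$ in the open-weight model. Put
$$\hat g=\mathbb E[g\mid Z,\mathcal H,O_1,\dots,O_N].$$
Let $\hat a_t$ and $\hat Y_t$ be the conditional means of $a_t'$ and $Y_t'$ given $(Z,h_t,A_t,O_t)$. Split $v_t=v_t^{(1)}+v_t^{(2)}$, where
$$v_t^{(1)}=-A_t(A^\top A)^{-1}h_t,\qquad v_t^{(2)}=-A_t(A^\top A)^{-1}(h-h_t).$$

Because the encoders are separate, the triples $(a'_t,Y'_t,O_t)$ are independent given $(Z,\mathcal H)$. The last $d-k$ coordinates of $\hat g$ are thus

$$\sum_t\hat a_t+\sum_t\hat Y_t^\top v_t^{(1)}+\sum_t\hat Y_t^\top v_t^{(2)} .$$

Within each sum, the terms are independent and centered given $(Z,\mathcal H)$, so their second moments add. Lemma 1(a) is applied below under this conditioning. In the open-weight model, condition also on $a_t$ when applying it to $Y'_t$.

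- The first sum has second moment at most $NQ$. This follows from Lemma 1(a) in the compressed model, and from $\mathbb E\|a_t'\|^2\le d$ in the open-weight model.

- The vector $Y_t'^\top v_t^{(1)}$ is conditionally $N(0,\|v_t^{(1)}\|^2I_{d-k})$. So the second sum has second moment at most $Q\,\mathbb E\sum_t\|v_t^{(1)}\|^2=Q\beta$.

- The vector $h-h_t\sim N(0,(N-1)I_k)$ is independent of $(\hat Y_t,A)$. Also $\mathbb E[\|\hat Y_t\|_F^2\mid Z,\mathcal H]\le2L$ and $\|A_t(A^\top A)^{-1}\|\le\|A^+\|$. So the third sum has second moment at most
$$2LN^2\,\mathbb E\|A^+\|^2\le\frac{30LN^2n}{(n-k)^2}\le15Nn(1+\beta)^2\Gamma .$$
The last inequality uses $\Gamma\ge2L/(pn)$ and $1+\beta\ge n/(n-k)$.

The triangle inequality in $L^2$ now gives

$$\sqrt{\frac{\mathbb E\|\hat g\|^2}{Nn}}\le\Big(1+\sqrt{\frac\beta N}\Big)\sqrt{\frac Qn}+(1+\beta)\sqrt{15\Gamma}. \tag{7}$$

*Step 6 (combine).* Put $\Psi=\mathbb E[\hat g^\top\Sigma^{-1}\hat g]/(Nn)$. The output $w$ is determined by the variables on which $\hat g$ is conditioned. By (5) and Cauchy–Schwarz,
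$$\mathbb E\langle g,w\rangle=\mathbb E\langle\hat g,w-\mu\rangle\le N\sqrt{d\nu\Psi}.$$
Together with (6) and (4), this yields

$$\lambda\le|b|+\sqrt{\nu\Psi}+\sqrt{\beta\varepsilon}\le\sqrt\varepsilon\,\big(\sqrt{1+\Psi}+\sqrt\beta\big). \tag{8}$$

Only coordinates $i>k$ contribute to $\Psi$. Bound $\sigma_i^{-1}$ by $(1+\eta)+(\sigma_i^{-1}-1-\eta)_+$. By (5), $\mathbb E[\hat g_i^2\mid Z]\le N(1+\beta)$. Using (3) and $k+1\le n$,
$$\Psi\le(1+\eta)\frac{\mathbb E\|\hat g\|^2}{Nn}+\frac{6(1+\beta)\Gamma}{\eta}.$$
Insert (7) and use $\sqrt{30}+\sqrt6<9$:
$$\sqrt{1+\Psi}\le(1+\eta)\Big(1+\sqrt{\frac\beta N}\Big)\sqrt{1+\frac Qn}+9(1+\beta)\sqrt{\frac\Gamma\eta}.$$
With (8), this is (1). □

**Why two branches appear.** The right side of (1) adds a Task Arithmetic term to a curvature term. The latter grows exponentially in $R/(Tr^2)$. Outside a narrow range of rates, one of the two is negligible beside the other.

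## 5 Matching Upper Bound

### 5.1 Algorithms

Both codes work in the compressed model, and hence also in the open-weight model. Each encoder has a failure symbol, and the decoder outputs $0$ if it receives one.

**Code A (quantized Task Arithmetic).** This applies a random spherical code, as in Sakrison (1968), to each task vector. Fix $1\le R_0\le R$ and put

$$Q_0=d(1-2^{-2R_0/d}),\qquad \rho=\sqrt{Q_0/d},\qquad \omega=\frac{d-(\sqrt{Q_0}-1)^2}{d-1},$$

$$K=(T-1+\omega)r,\qquad \alpha=\frac{Q_0}{K+Q_0}.$$

For $d\ge3$ one has $Q_0\ge1$ and $0\le\omega\le3/2$. The seed gives each task its own infinite sequence of independent uniform unit vectors.

1. Encoder $t$ finds the first vector $c_t$ in its sequence with $\rho-d^{-1/2}\le\langle c_t,\tau_t\rangle\le\rho$.
2. It sends the index if that index is less than $\lfloor2^R\rfloor$, and fails otherwise.
3. The decoder outputs $w=(\alpha/\rho)\sum_tc_t$.

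**Code B (quantized equations).** This is a sketch-and-solve scheme. Fix an integer $j$ with $4\le j\le d-Tr$, and put

$$m=Tr+j,\qquad q=\frac R{rm+1},\qquad U=12\cdot2^{2q/(j+8)},\qquad \Delta=12U2^{-q},\qquad \sigma_0=\frac{j}{U\sqrt m}.$$

If $\Delta U^2m/j>1$, the code outputs $0$. Otherwise $\Delta\le1$, and it proceeds as follows.

A standard Gaussian $r\times d$ matrix $X$ defines a task with law $P^\star$. Here $V$ is its row space, and $s\tau$, with $s>0$, is the component of its first row orthogonal to the other rows. Thus $X\tau=se_1$.

1. Using its own independent part of the seed, encoder $t$ samples $X_t$ from the conditional law of such a matrix given $(V_t,\tau_t)$. The $X_t$ are then independent and standard Gaussian. Let $A_t$ consist of the first $m$ columns.
2. It fails if the absolute entries of $A_t$ sum to more than $Urm$, if $s_t>U\sqrt d$, or if $\|X_t^+\|>U/\sqrt d$.
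3. Otherwise it sends the cell $[i\Delta,(i+1)\Delta)$ containing each entry of $A_t$. It also sends $\hat s_t$, defined as $\min\{s_t,U\sqrt d\}$ rounded down to a multiple of $\Delta\sqrt d$.
4. The decoder replaces each cell by its Gaussian conditional mean and stacks the results into a $Tr\times m$ matrix $\hat A$. It stacks the vectors $\hat s_te_1$ into $\hat y$.
5. If the smallest singular value of $\hat A$ is at least $\sigma_0$, it outputs $\hat A^+\hat y$, padded with zeros. Otherwise it outputs $0$.

### 5.2 Achievability guarantee

Call a random vector $\zeta$ *$\sigma^2$-subgaussian* if $\mathbb Ee^{\langle x,\zeta\rangle}\le e^{\sigma^2\|x\|^2/2}$ for all $x$. A uniform unit vector in $\mathbb R^d$ is $(1/d)$-subgaussian. The following standard estimate handles the maximum over tasks. It needs no independence between them.

**Lemma 4.** *For each $t\le T$, suppose that conditionally on some $\sigma$-field $\mathcal G_t$, the vector $\xi_t$ lies in a fixed $r$-dimensional subspace and is the sum of a fixed vector of norm at most $u$ and a $\sigma^2$-subgaussian vector. Then*
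$$\mathbb E\max_t\|\xi_t\|^2\le\Lambda(u^2+r\sigma^2).$$

*Proof.* Scale so that $\sigma=1$, and let $0<\theta<1$. For a standard Gaussian $x$ in the subspace, $e^{\theta\|\xi_t\|^2/2}=\mathbb E_xe^{\sqrt\theta\langle x,\xi_t\rangle}$. Hence
$$\mathbb Ee^{\theta\|\xi_t\|^2/2}\le(1-\theta)^{-r/2}\exp\frac{\theta u^2}{2(1-\theta)}\le\exp\frac{\theta(r+u^2)}{2(1-\theta)} .$$
Summing over $t$ and applying Jensen's inequality gives
$$\mathbb E\max_t\|\xi_t\|^2\le\frac{2\ln T}\theta+\frac{r+u^2}{1-\theta}.$$
The infimum over $\theta$ is $(\sqrt{2\ln T}+\sqrt{r+u^2})^2\le\Lambda(r+u^2)$. □

**Theorem 5 (Achievability).** *Let $T\ge2$ and $3\le r\le d$.*

*(a) Code A gives*
$$\mathcal D(R)\le\Lambda(1+r^{-1/2})^2\frac K{K+Q_0}+2T\exp\big(-2^{R-R_0}/5\big).$$

*(b) In the open-weight model, $\mathcal D(R)\le\Lambda\dfrac{(T-1)r}{(T-1)r+d}$ for all $R\ge0$.*

*(c) For a universal constant $C$, Code B gives*
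$$\mathcal D(R)\le C\Lambda\Big(\frac mj\Big)^2\,2^{-\frac j{j+8}\cdot\frac{2R}{rm+1}}.$$

*Proof of (a).* The inner product of a uniform unit vector with $\tau_t$ has density $\kappa_d(1-z^2)^{(d-3)/2}$, where
$$\kappa_d=\frac{\mathbb E\chi_{d-1}}{\sqrt{2\pi}}\ge\sqrt{\frac{d-2}{2\pi}}\ge\frac{\sqrt d}5 .$$
Each candidate is therefore accepted with probability at least $(1-\rho^2)^{d/2}/5=2^{-R_0}/5$. At least $2^R-2$ indices are available. So an encoder fails with probability at most $2\exp(-2^{R-R_0}/5)$, and a failure gives distortion 1.

It remains to bound the distortion of $w=(\alpha/\rho)\sum_tc_t$ with no limit on the indices. The $c_t$ are independent uniform unit vectors. With $\rho_t=\langle c_t,\tau_t\rangle$,

$$P_t(w-\tau_t)=\Big(\frac{\alpha\rho_t}\rho-1\Big)\tau_t+\frac\alpha\rho P_t\Big(c_t-\rho_t\tau_t+\sum_{t'\ne t}c_{t'}\Big).$$

Condition on $(V_t,\tau_t,\rho_t)$. The first term has norm at most $u=1-\alpha+\alpha/\sqrt{Q_0}$. The vector $c_t-\rho_t\tau_t$ is uniform on the sphere of radius $\sqrt{1-\rho_t^2}$ in $\tau_t^\perp$. Hence the second term is $\sigma^2$-subgaussian with $r\sigma^2=\alpha^2K/Q_0$. Finally,

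$$\sqrt{u^2+r\sigma^2}\le\sqrt{(1-\alpha)^2+\frac{\alpha^2K}{Q_0}}+\frac\alpha{\sqrt{Q_0}}\le(1+r^{-1/2})\sqrt{\frac K{K+Q_0}} .$$

Apply Lemma 4.

*Proof of (b).* Take $w=\alpha\sum_t\tau_t$ with $\alpha=d/((T-1)r+d)$. Apply Lemma 4 with $u=1-\alpha$ and $\sigma^2=\alpha^2(T-1)/d$.

*Proof of (c).* It suffices to show that the code has rate at most $R$ and distortion at most

$$4\Lambda(m/j)^2U^6\Delta^2+5(6/U)^j. \tag{9}$$

Indeed, $U^6\Delta^2=12^{10}\,2^{-2qj/(j+8)}$ and $(6/U)^j\le2^{-2qj/(j+8)}$. If $\Delta U^2m/j>1$, then (9) exceeds 1 and there is nothing to prove.

*Step 1 (rate).* For $y>0$, the number of integer vectors in dimension $rm$ with $\ell_1$-norm at most $yrm$ is at most
$$\Big(e\sum_{i\in\mathbb Z}e^{-|i|/y}\Big)^{rm}\le\big(e(1+2y)\big)^{rm}.$$
The transmitted cell indices obey this norm bound with $y=2U/\Delta$. There are at most $U/\Delta+1$ values of $\hat s_t$, and $U/\Delta\ge12$. Including the failure symbol, there are at most $(12U/\Delta)^{rm+1}=2^R$ messages.

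*Step 2 (distortion on success).* Define $\hat A$ from the cells whether or not they are sent. Let $A$ be the stack of the $A_t$, and let $E=A-\hat A$, with row blocks $E_t$. Put $W=\hat A^+$ if the singular value test passes, and $W=0$ otherwise.

Suppose no encoder fails and the test passes. Then $\hat AW\hat y=\hat y$. Since $P_t=X_t^+X_t$,

$$D_t(w)\le\frac{U^2}d\big\|E_tW\hat y+(\hat s_t-s_t)e_1\big\|^2\le\frac{2U^2}d\|E_tW\hat y\|^2+2U^2\Delta^2 .$$

Write $\hat y=\hat y^{(t)}+\hat s_tf_t$, where $f_t$ is the first coordinate vector of block $t$. Then $\|E_tW\hat y\|\le\|E_tz_t\|+\|E_tz'_t\|$, where
$$z_t=W\hat y^{(t)},\qquad z_t'=U\sqrt d\,Wf_t .$$
Both vectors have squared norm at most $U^2Td/\sigma_0^2=U^4Tdm/j^2$.

Condition on all the cells and on $(\hat s_{t'})_{t'\ne t}$. This fixes $z_t$ and $z_t'$. The entries of $E_t$ remain independent and centered, each in an interval of length $\Delta$. By Hoeffding's lemma, $E_tz$ is $(\Delta^2\|z\|^2/4)$-subgaussian for fixed $z$. Two applications of Lemma 4, together with $Tr\le m$, give
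$$\mathbb E\max_t\|E_tW\hat y\|^2\le\Lambda\Delta^2U^4d\,(m/j)^2 .$$
Successful runs therefore contribute at most the first term of (9).

*Step 3 (failure).* Since $U\Delta\sqrt m\le\sigma_0$, an unsuccessful run requires one of five events.

| Event | Probability at most | Reason |
|---|---|---|
| The absolute entries of some $A_t$ sum to more than $Urm$ | $T(2e^{1/2-U})^{rm}$ | Chernoff bound |
| Some $s_t>U\sqrt d$ | $Te^{-(U-1)^2d/2}$ | Gaussian concentration |
| Some $\lVert X_t^+\rVert>U/\sqrt d$ | $T(2e/U)^{d-r}$ | Lemma 1(b), with $d\ge2r$ |
| $\sigma_{\min}(A)<2\sigma_0$ | $(2e/U)^j$ | Lemma 1(b) |
| $\lVert E\rVert>U\Delta\sqrt m$ | $9^{2m}e^{-U^2m/2}$ | Hoeffding's inequality on two $\frac14$-nets |

Each bound is at most $(6/U)^j$, because $U\ge12$, $T\le2^{T-1}$, and $rm$ and $d-r$ are both at least $j+T-1$. An unsuccessful run has distortion 1. This proves (9). □

### 5.3 The rate-distortion function

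**Theorem 6 (Main theorem).** *The following hold in both models.*

*(a) For every $\delta\in(0,1)$ there is $n_\delta$ such that, whenever $T$, $r/\ln T$ and $d/(Tr)$ are at least $n_\delta$,*
$$(1-\delta)F\big((1+\delta)R\big)\le\mathcal D(R)\le(1+\delta)F\big((1-\delta)R\big)\qquad\text{for all }R\ge0 .$$

*(b) There are universal constants $c,C>0$ such that, for all $T\ge2$, $r\ge3$, $d\ge2Tr$ and $R\ge0$,*
$$cF(32R)\le\mathcal D(R)\le C\Lambda F(R/9).$$

*(c) Consider any sequence with $T\ge2$, $d\ge r$, $r/\ln T\to\infty$ and $R=o(r\min\{d,Tr\})$. In the compressed model, assume also that $R/d\to\infty$. Then*
$$\mathcal D(R)\sim\frac{(T-1)r}{(T-1)r+d}.$$

*Proof.* Put $x=2L/(Tr^2)$, so that $F_2(R)=e^{-x}$. Let $\gamma=d/(Tr)$. Let $G=\min\{r,\gamma\}$ in the compressed model and $G=\gamma$ in the open-weight model. From $\frac12\min\{1,y\}\le1-e^{-y}\le\min\{1,y\}$,

$$\tfrac12G\min\{1,x\}\le\frac{Q(R)}{Tr}\le G\max\{1,x\}. \tag{10}$$

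Since $e^x-1\le e^x\min\{1,x\}$, it follows that

$$F(R)=F_1(R)\quad\text{whenever }e^x\le G/2. \tag{11}$$

*Step 1 (lower bound in (a)).* If (a) fails, it fails along a sequence with $T,\ r/\ln T,\ \gamma\to\infty$ and $x\to x_\infty\in[0,\infty]$. It suffices to show that both inequalities eventually hold along any such sequence.

Apply Theorem 3 with $k=\lfloor\theta n\rfloor$, for fixed $\theta,\eta\in(0,1)$. Then
$$\lambda\to1,\qquad \beta\to\frac\theta{1-\theta},\qquad \Gamma=e^{(1+o(1))x/\theta}-1 .$$
Hence
$$\mathcal D(R)^{-1/2}\le(1+\eta+o(1))F_1(R)^{-1/2}+\sqrt{\frac\theta{1-\theta}}+C_{\theta,\eta}\sqrt\Gamma .$$

If $x_\infty=0$, then $\Gamma\to0$. Taking $\theta$ and $\eta$ small gives $\mathcal D(R)\ge(1-\delta)F_1(R)$ eventually, which suffices.

If $x_\infty>0$, then $F_1(R)\to0$ by (10). So
$$H:=1/F((1+\delta)R)\ge\max\{1/F_1(R),\ e^{(1+\delta)x}\}$$
tends to infinity. Choose $\theta=1/(1+\delta/2)$. Then
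$$\Gamma\le H^{(1+\delta/2+o(1))/(1+\delta)}=o(H).$$
Thus $1/\mathcal D(R)\le(1+\eta+o(1))^2H$, and a small $\eta$ gives the claim.

*Step 2 (upper bound in (a)).* Put $R'=(1-\delta)R$. The first claim is that eventually

$$\mathcal D(R)\le(1+\delta)F_1(R'). \tag{12}$$

In the open-weight model this follows from Theorem 5(b), since $\Lambda\to1$.

In the compressed model, if $R\le\delta Tr/2$, the right side of (12) is at least 1. Otherwise use Code A with $R_0=R'$. Its main term is at most $(1+o(1))F_1(R')$. Its failure term is $o(1/R)$, because $R\to\infty$ and $T\le2R/\delta$. Since $F_1(R')\ge1/(1+R)$, (12) follows.

If $x_\infty<\infty$, then $F(R')=F_1(R')$ eventually by (11), and the upper bound is proved. If $x_\infty=\infty$, use also Code B with $j=\lceil\delta Tr\rceil$. Eventually
$$\mathcal D(R)\le C_\delta\,e^{-(1-o(1))x/(1+\delta)}\le e^{-(1-\delta)x}=F_2(R').$$

*Step 3 (part (b)).* Apply Theorem 3 with $\eta=1$. Take $k=\lfloor n/2\rfloor$ if $n\ge8$, and $k=0$ otherwise. Then
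$$\lambda\ge\tfrac12,\qquad\beta\le\tfrac43,\qquad n\ge Tr/3,\qquad p(k+1)\ge pn/7\ge Tr^2/32 .$$
So $\Gamma\le1/F_2(32R)$, and the lower bound follows.

Code B with $j=Tr$ gives $\mathcal D(R)\le C\Lambda F_2(R/9)$. It remains to show $\mathcal D(R)\le C\Lambda F_1(R/2)$. In the open-weight model this is Theorem 5(b). In the compressed model it is trivial for $R<Tr$, where $F_1\ge1/3$. For $R\ge Tr$, use Code A with $R_0=R/2$, whose failure term is at most $C/(1+R)$.

*Step 4 (part (c)).* Apply Theorem 3 with $k=\lfloor\theta\min\{n,d\}\rfloor$. Then
$$\Gamma\to0,\qquad\liminf\lambda\ge1-\theta,\qquad\limsup\beta\le\frac\theta{1-\theta}.$$
Use $Q\le d$ and $n\sim(T-1)r$, and let $\theta,\eta\to0$. This gives the lower bound.

In the open-weight model, the upper bound is Theorem 5(b). In the compressed model, use Code A with $R_0=R/2$, so that $Q_0\sim d$ and $\omega\to0$. The failure term is $o(1/d)$, since eventually $R\ge d\ge\ln T$. The target value is at least $1/(1+d)$. □

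**Corollary 7 (Threshold and storage cost).** *Let $T$, $r/\ln T$ and $\gamma=d/(Tr)$ tend to infinity. Put*
$$R_c=\tfrac12Tr^2\log_2G,$$
*where $G=\min\{r,\gamma\}$ in the compressed model and $G=\gamma$ in the open-weight model.*

*(a) Fix $\delta\in(0,1)$. If $R\le(1-\delta)R_c$, then $\mathcal D(R)\sim F_1(R)$. If $R\ge(1+\delta)R_c$, then*
$$\mathcal D(R)=o(F_1(R)),\qquad\log_2\frac1{\mathcal D(R)}\sim\frac{2R}{Tr^2}.$$

*(b) Let $R^\star(\varepsilon)=\inf\{R:\mathcal D(R)\le\varepsilon\}$, where $\varepsilon\in(0,1/2]$ may vary along the sequence. In the compressed model, if $\varepsilon\gamma\to\infty$, then*
$$R^\star(\varepsilon)\sim\frac{Tr}{2\ln2}\min\Big\{\frac1\varepsilon-1,\ r\ln\frac1\varepsilon\Big\}.$$
*In both models, if $\limsup\varepsilon\gamma<1$, then $R^\star(\varepsilon)\sim\frac12Tr^2\log_2(1/\varepsilon)$.*

*Proof.* Theorem 6(a) holds with a tolerance $\delta'\to0$ along the sequence.

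(a) The rate $R_c$ corresponds to $x=\ln G$. Below the threshold, (11) applies at the rates $(1\pm\delta')R$. By concavity of $Q$, $F_1((1\pm\delta')R)\sim F_1(R)$.

Above the threshold, $x\to\infty$. At the rates $R$ and $(1\pm\delta')R$, (10) gives
$$1/F_1\le1+2xe^{x/(1+\delta)}=o\big(e^{(1-\delta')x}\big).$$
So $F=F_2$ at these rates, and both claims follow.

(b) Theorem 6(a) gives
$$\frac{F^{-1}(\varepsilon/(1-\delta'))}{1+\delta'}\le R^\star(\varepsilon)\le\frac{F^{-1}(\varepsilon/(1+\delta'))}{1-\delta'},$$
where $F^{-1}(y)=\inf\{R:F(R)\le y\}$. The branch $F_2$ reaches $y$ at rate $\frac12Tr^2\log_2(1/y)$. The branch $F_1$ never falls below $1/(1+\gamma)$. In the compressed model, it reaches any larger $y\le1$ at rate
$$-\frac d2\log_2\Big(1-\frac{1/y-1}{\gamma}\Big).$$
This is asymptotic to $\frac{Tr}{2\ln2}(1/y-1)$ when $y\gamma\to\infty$. Take the smaller of the two rates. □

## 6 Discussion and Limitations

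**A second floor.** With free subspaces, the floor of Pathak and Garg under $P^\star$ is $(1-d/(Tr))_+$. Theorem 6(c) identifies another level, $(T-1)r/((T-1)r+d)$, which is strictly higher whenever $d>r$. This level is the average distortion of optimally scaled Task Arithmetic. It applies to every fixed $T\ge2$, and it is positive even when a perfect merge exists.

**Scope of the task distribution.** Suppose the law of $(V_t,\tau_t)$ is kept, but distortion is measured by curvatures $H_t$ with $\kappa^{-1}P_t\preceq H_t\preceq\kappa P_t$. If the tasks remain independent and $H_t$ is known only to encoder $t$, then $\mathcal D$ changes by at most a factor $\kappa$. Strongly decaying spectra, correlated tasks, and layers in which many outputs share one curvature matrix are not covered. In particular, the theorems do not determine the cause of the errors measured on real language models.

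**Regimes left open.** For fixed $T$, the exact leading constants are not determined outside the range of Theorem 6(c). The same is true when $d/(Tr)$ stays bounded and $R$ is of order $r\min\{d,Tr\}$. Theorem 6(b) gives the correct order in these cases when $d\ge2Tr$ and $\Lambda$ is bounded.

**Practical implications.** In this model, an adapter must be sized for the number of partners it will be merged with. At high accuracy, about $Tr^2$ quantized numbers suffice, regardless of $d$. Both codes are existence results: Code A searches an exponentially large codebook, and the constant in Code B has not been optimized.

## Reproducibility Statement

No experiments are reported. Apart from Lemma 1 and textbook facts from probability and information theory, every result used is proved in §4 and §5.
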